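\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\I}{\mathcal I}
\newcommand{\Down}{D_{\rm own}}
\newcommand{\Dx}{D_{\times}}
\newcommand{\Dfull}{D_{\rm full}}
\DeclareMathOperator{\CH}{CH}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Sharp Thresholds for Aggregated Relational Data on Disjoint Groups:\\
Recovering the Communities and the Hidden Design}
\author{Claude}
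\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A survey asks each of $n$ people how many contacts they have in each of $L$ groups. It returns $R=OA$, where $A$ is the adjacency matrix and the design $O$ lists the group memberships. We study the information-theoretic limits of such data as $L$ grows. Our setting is a stochastic block model with logarithmic degrees, known parameters and a fixed number of communities, with random disjoint groups of comparable size.

The critical number of questions is $L\asymp\sqrt{n\log n}$. Well below it, the exact recovery threshold is that of classifying each respondent from their own answers. Well above it, the threshold is that of the full graph, even if $O$ is hidden, provided the degrees exceed the connectivity threshold. At the critical scale with $O$ observed, the threshold is a new Chernoff--Hellinger divergence, which we attain in polynomial time.

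With $O$ hidden there is a further transition, governed by two explicit information ratios. If both are below one, only $o(n)$ memberships can be found and the own-answer threshold remains optimal. If both exceed one, then under the same degree condition $R$ determines $O$ exactly. The two ratios give a single sharp threshold for the planted partition with uniformly random groups, and for all models with equally likely groups and a large enough degree constant. Across this threshold, community recovery can jump from chance level to exact.
\end{abstract}

\section{Introduction}

\emph{Aggregated relational data} (ARD) let a researcher study a network without asking anyone to name a contact. Each respondent reports only a count of contacts in each of $L$ groups. If $O$ is the membership matrix of the groups, the survey returns
\[
 R=OA\in\mathbb Z_{\ge0}^{L\times n}.
\]
The analyst often does not see $O$. Davison and Ward \cite{DW1} showed that spectral clustering of $R$ finds the communities of a block model when their mean responses are well separated. They asked for the information-theoretic thresholds when only $R$ is observed. They also noted that the joint law of $R$ can distinguish communities whose mean responses \emph{collapse} to a common value. For a fixed number of questions they later showed that the threshold is set by the answers of a single respondent \cite{DW2}.

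We determine when a single survey starts to say more than this, and how much more. The source of the extra information is that every edge is reported twice, once from each end. Our results concern disjoint groups, logarithmic degrees and known model parameters (Section~\ref{sec:prelim}).

\begin{enumerate}
\item We show that the counts can reveal their own design. At $L\asymp\sqrt{n\log n}$ we define two information ratios $\I^-\le\I^+$. If $\I^+<1$, no estimator places a positive fraction of respondents in the right group. If $\I^->1$, an exhaustive search places almost all of them, and all of them above the connectivity threshold (Theorem~\ref{thm:design}). In two broad families of models the two conditions meet, giving a sharp all-or-nothing transition (Proposition~\ref{prop:single}).
\item We find the exact community recovery threshold at this scale when $O$ is observed, and reach it in polynomial time (Theorem~\ref{thm:observed}). It is given by a divergence $\Dx$ that is positive even when all communities collapse.
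\item We find the exact recovery threshold from $R$ alone in both phases. It is the own-answer threshold if $\I^+<1$. It is $\Dx=1$ if $\I^->1$ and the degrees are above the connectivity threshold (Theorem~\ref{thm:hidden}). We deduce the threshold for all $L$ of smaller order and, under the same degree condition, for all $L$ of larger order (Corollary~\ref{cor:all}).
\end{enumerate}

\section{Notation and assumptions}\label{sec:prelim}

\subsection{Notation}

Logarithms are natural. Entropy and mutual information are $H$ and $I$, and $|v|$ is the sum of the entries of a nonnegative array. We use the operator norms $\|\cdot\|_{p\to q}$, the Frobenius norm $\|\cdot\|_F$ and the nuclear norm $\|\cdot\|_*$. For finite measures on a countable set, the Chernoff--Hellinger divergence \cite{AS} is
\[
 \CH(\lambda,\lambda')=\max_{t\in[0,1]}\CH_t(\lambda,\lambda'),\qquad
 \CH_t(\lambda,\lambda')=\sum_y\big[(1-t)\lambda(y)+t\lambda'(y)-\lambda(y)^{1-t}\lambda'(y)^t\big].
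\]
The summand is nonnegative, convex and homogeneous. Hence $\CH_t$ does not increase under a Markov kernel. On pairs whose ratio is bounded above and below, it is Lipschitz in total variation.

\subsection{The block model and the survey}

Fix $K\ge2$, a constant $\beta$, and a symmetric matrix $\bar B\in(0,\infty)^{K\times K}$ with distinct rows. Put $\rho_n=\log n/n$ and $B=\rho_n\bar B$. For each $n$, let $\pi$ be a probability law on $[L]\times[K]$ with
\[
 \beta^{-1}\le L\pi_{ga}\le\beta\qquad\text{for all }g,a,
\]
and write $\pi_a=\sum_g\pi_{ga}$. We call a pair $(g,a)$ a \emph{class}.

\begin{definition}[Survey model]
The nodes receive independent labels $\sigma_i=(x_i,z_i)\sim\pi$. Here $z_i$ is the community of $i$, and $G_g=\{i:x_i=g\}$ is the $g$-th query group. Given $\sigma$, the entries $A_{ij}=A_{ji}\sim\mathrm{Bernoulli}(B_{z_iz_j})$, $i<j$, are independent, and $A_{ii}=0$. The design is $O_{gi}=\one\{x_i=g\}$, so $R_{hi}$ counts the neighbours of $i$ in $G_h$.
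\end{definition}

The groups may be enriched for different communities or be independent of them. The analyst knows $\pi$ and $\bar B$. The design is \emph{observed} if the data are $(R,O)$, and \emph{hidden} if the data are $R$ alone.

Community labels are always compared up to a permutation of $[K]$. Exact recovery is \emph{possible} if some estimator returns $z$ with probability tending to one. It is \emph{impossible} if every estimator does so with probability tending to zero. Some results assume that the degrees are above the connectivity threshold:
\begin{equation}\tag{C}\label{eq:C}
 \liminf_{n\to\infty}\ \min_a\sum_b\pi_b\bar B_{ab}>1.
\end{equation}
A condition of this kind is needed to recover $O$ exactly, since an isolated node leaves no trace of its group in $R$.

\section{Related work}

ARD were introduced to estimate the sizes of hidden populations \cite{Kill} and are now used to fit network models \cite{Breza1,Breza2}. The fact that outgoing and incoming reports have equal totals underlies the generalized scale-up estimator of \cite{FS}. We use one such identity for each pair of groups.

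The closest works are \cite{DW1,DW2,Tseng}. The first gives spectral guarantees under separation of the mean responses. The second finds the exact recovery threshold for fixed $L$ with a hidden design. It allows overlapping groups, degree correction and unknown parameters, which we do not. For disjoint groups without degree correction its divergence is our $\Down$. Its result for growing $L$ is a converse that requires $o(\log n)$ membership patterns. Tseng \cite{Tseng} studies a dense two-community model with an observed partition. He shows that the two margins of each block of $A$ jointly carry information that their means lack, and characterizes when link probabilities can be estimated consistently. We also work with these pairs of margins. To our knowledge, no earlier work gives a threshold for recovering $O$ from $R$, or a sharp exact recovery threshold with polynomially many questions.

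For the full graph, the exact recovery threshold is due to \cite{ABH,MNS,AS}; see \cite{YP} for labelled edges. Our algorithm follows the familiar plan of a rough estimate followed by local tests \cite{AS,GMZZ}. The rough estimate uses Grothendieck's inequality, as in \cite{GV}.

All-or-nothing transitions are known in sparse regression \cite{RXZ} and graph matching \cite{WXY}, and we borrow the truncated second moment method from that literature. The ratio $\I^+$ plays the role of the densest subgraph in \cite{DD}. Recovering one group when all the others are known resembles decoding pooled data \cite{SC}. Here all groups are unknown at once, and the same matrix supplies both the pools and their outcomes. Lemma~\ref{lem:decouple} is our tool for handling this dependence.

\section{Identifiability of the design}\label{sec:design}

Unless stated otherwise, from now on $L\asymp\sqrt{n\log n}$. All proofs are in the appendices.

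Call a map $x':[n]\to[L]$ \emph{reciprocal} if
\begin{equation}\label{eq:recip}
 \sum_{i:x'_i=g}R_{hi}=\sum_{j:x'_j=h}R_{gj}\qquad\text{for all }g\ne h.
\end{equation}
The true map $x$ is reciprocal, because both sides count the edges between $G_g$ and $G_h$. We call this set of edges the \emph{block} $\{g,h\}$. At our scale a block has $\Theta(1)$ edges on average. Thus \eqref{eq:recip} carries information of order $L^2$, comparable to the entropy $n\log L$ of $x$.

The sharp constant depends on more than the totals, because the communities at the two ends of an edge are dependent. For $g\ne h$ let $X$ be a $K\times K$ table of independent Poisson variables with means
\[
 \mu^{gh}_{ab}=n^2\pi_{ga}\pi_{hb}B_{ab}.
\]
Let $U$ and $V$ be its vectors of row and column sums, and let $p_{gh}(u,v)$ be their joint mass function. For a set $\mathcal S$ of classes put
\[
 J(\mathcal S)=\sum_{g<h}I\big((U_a)_{(g,a)\in\mathcal S};\,(V_b)_{(h,b)\in\mathcal S}\big),
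\]
where the term $g<h$ is computed under $p_{gh}$. Write $J_{\rm all}$ for its value on the set of all classes.

\begin{definition}[Information ratios]
\[
 \I=\frac{J_{\rm all}}{n\log L},\qquad
 \I^+=\max_{\mathcal S\ne\emptyset}\frac{J(\mathcal S)}{\pi(\mathcal S)\,n\log L},\qquad
 \I^-=\min_{\mathcal S^c\ne\emptyset}\frac{J_{\rm all}-J(\mathcal S)}{\pi(\mathcal S^c)\,n\log L}.
\]
\end{definition}

These satisfy $\I^-\le\I\le\I^+$.

\begin{theorem}[Recovering the design from $R$]\label{thm:design}
Let $L\asymp\sqrt{n\log n}$.

\textup{(i)} If $\limsup\I^+<1$, then every estimator $\hat x$ based on $R$, even one that is also given $z$, satisfies $n^{-1}\#\{i:\hat x_i=x_i\}\to0$ in probability.

\textup{(ii)} If $\liminf\I^->1$, then an estimator based on $R$ recovers both $x$ and $z$ with $o(n)$ errors, with probability tending to one. If \eqref{eq:C} also holds, an estimator based on $R$ returns $O$ exactly with probability tending to one.
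\end{theorem}

\begin{proposition}[A single threshold]\label{prop:single}
The hypotheses of parts \textup{(i)} and \textup{(ii)} are equivalent to $\limsup\I<1$ and $\liminf\I>1$, respectively, in each of the following cases.

\textup{(a)} $\pi_{ga}=1/(KL)$, and $\bar B$ has one value on its diagonal and another off it.

\textup{(b)} $\sum_a\pi_{ga}=1/L$ for every $g$, and $\min\bar B\ge b_0$. Here $b_0$ depends only on $K$, $\beta$ and an upper bound on $\max\bar B/\min\bar B$.
\end{proposition}

Case (b) needs no symmetry of the communities or of the group compositions.

\section{Community Recovery}

\subsection{How the design influences the threshold}

We compare three divergences. A node of community $a$ has mean response $\nu_a(h)=n\sum_b\pi_{hb}B_{ab}$ to question $h$, and mean number $d_a(b)=n\pi_bB_{ab}$ of neighbours in community $b$, up to a factor $1-1/n$. Put
\[
 \Down=\min_{a\ne a'}\frac{\CH(\nu_a,\nu_{a'})}{\log n},\qquad
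 \Dfull=\min_{a\ne a'}\frac{\CH(d_a,d_{a'})}{\log n}.
\]

The third divergence describes cross-referencing. Suppose that $i\in G_g$ reports one contact in $G_h$. Tally by community the reports of the rest of $G_g$ about $G_h$, and call the result $u$. Tally the reports of $G_h$ about $G_g$ in the same way, and call the result $v$. The \emph{mark} $(h,u,v)$ carries information on the community of the contact, and reveals it when $u=0$. If $z_i=a$, the marks of $i$ have approximate intensity
\[
 \Lambda^g_a(h,u,v)=n\sum_b\pi_{hb}B_{ab}\,p_{gh}(u,v-e_b),\qquad h\ne g.
\]
Define $\Dx$ by
\[
 n^{-\Dx}=\frac1L\sum_{g}\ \max_{a\ne a'}\exp\{-\CH(\Lambda^g_a,\Lambda^g_{a'})\}.
\]
Data processing gives $\Down-o(1)\le\Dx\le\Dfull$.

\subsection{Main guarantees}

\begin{theorem}[Observed design]\label{thm:observed}
Let $L\asymp\sqrt{n\log n}$ and let $(R,O)$ be observed. If $\liminf\Dx>1$, exact recovery is possible in polynomial time. If $\limsup\Dx<1$, it is impossible.
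\end{theorem}

\begin{theorem}[Hidden design]\label{thm:hidden}
Let $L\asymp\sqrt{n\log n}$ and let only $R$ be observed.

\textup{(i)} Suppose $\limsup\I^+<1$. Exact recovery is possible if $\liminf\Down>1$ and impossible if $\limsup\Down<1$. If $\nu_1=\dots=\nu_K$, every estimator labels at most a fraction $\max_a\pi_a+o_{\PP}(1)$ of the nodes correctly.

\textup{(ii)} Suppose $\liminf\I^->1$ and \eqref{eq:C}. Exact recovery is possible if $\liminf\Dx>1$ and impossible if $\limsup\Dx<1$.
\end{theorem}

\begin{corollary}[Fewer or more questions]\label{cor:all}
The following hold whether the design is observed or hidden.

\textup{(i)} If $L=o(\sqrt{n\log n})$, exact recovery is possible when $\liminf\Down>1$ and impossible when $\limsup\Down<1$.

\textup{(ii)} If $L/\sqrt{n\log n}\to\infty$ and \eqref{eq:C} holds, exact recovery is possible when $\liminf\Dfull>1$ and impossible when $\limsup\Dfull<1$.
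\end{corollary}

\begin{example}[Groups unrelated to the communities]
Take $K=2$, $\bar B=\bigl(\begin{smallmatrix}p&q\\q&p\end{smallmatrix}\bigr)$, $\pi_{ga}=1/(2L)$ and $L\sim\kappa\sqrt{n\log n}$. The communities collapse, so $\Down=0$. Let $(U,V)$ be the margins of a Poisson table with means $\bar B/(4\kappa^2)$, and put $P_b(u,v)=\PP(U=u,V+e_b=v)$. Then $\I\to\kappa^2I(U;V)$ and
\[
 \Dx\to D:=\frac14\sum_{u,v}\Big(\sqrt{pP_1+qP_2}-\sqrt{qP_1+pP_2}\Big)^2 .
\]
Since $D\le(p+q)/2$, the inequality $D>1$ implies \eqref{eq:C}. The threshold for exact recovery from $R$ is therefore
\[
 \min\{\kappa^2I(U;V),\,D\}=1.
\]
When $\kappa^2I(U;V)<1$, no estimator based on $R$ beats a coin toss.

As $q\downarrow0$ we have $D\to p/2$ and $\kappa^2I(U;V)\to2\kappa^2H(\Poi(p/4\kappa^2))$, locally uniformly in $\kappa$. The last expression takes every positive value as $\kappa$ varies. So for $p>2$ and small $q$, there is a value of $\kappa$ at which recovery from $R$ jumps from chance level to exact. An analyst who sees $O$ recovers the communities exactly on both sides of the jump.
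\end{example}

\section{Discussion}

For disjoint groups, the dependence between respondents changes the exact recovery threshold only once there are of order $\sqrt{n\log n}$ questions. Beyond that order, and under \eqref{eq:C}, aggregation does not move the full-graph threshold. The same scale limits the privacy of the survey: respondents who are never asked about their own group can still disclose it through their counts.

We have not treated the boundary cases, or asymmetric models with $\I^-<1<\I^+$, where we expect that only some classes can be located. Our estimator of a hidden design takes exponential time, and we do not know whether an efficient one exists at this scale. Overlapping groups and degree correction also remain open in this regime.

\appendix

\section{Poisson tools}\label{app:poisson}

In Appendices \ref{app:poisson}--\ref{app:upper} we have $L\asymp\sqrt{n\log n}$. Put $m=n/L$, so that
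\[
 L\asymp m\log n,\qquad m^2\rho_n\asymp1 .
\]
Constants $c,C>0$ may change from line to line. They depend on the fixed parameters of the model and on the bounds for $L/\sqrt{n\log n}$. A probability is \emph{negligible} if it is at most $e^{-n^c}$ for some $c>0$ and all large $n$. Its complement is \emph{overwhelming}.

\subsection{The Poisson model}

The \emph{census} of an assignment $\sigma$ is its array $(n_{ga})$ of class sizes. Call $\sigma$ \emph{regular} if $|n_{ga}-n\pi_{ga}|\le\sqrt m\log n$ for all $g,a$. The true assignment is regular with probability $1-o(1)$, and then $n_{ga}=n\pi_{ga}(1+O(n^{-1/5}))$. All estimates below are uniform over regular assignments.

Let $\PP_\sigma$ be the law of the model given $\sigma$, and put $\lambda_{ab}=B_{ab}/(1-B_{ab})$. Let $P_\sigma$ be the law of the multigraph with $\Poi(\lambda_{z_iz_j})$ edges between $i\ne j$ and $\Poi(\lambda_{z_iz_i}/2)$ loops at $i$. A loop counts twice in $R$. Conditioning this multigraph to be simple gives $\PP_\sigma$, and the conditioning event has probability at least $e^{-C\log^2n}$. Therefore
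\begin{equation}\label{eq:transfer}
 \PP_\sigma\le e^{C\log^2n}P_\sigma .
\end{equation}
In particular, events that are negligible under $P_\sigma$ are negligible under $\PP_\sigma$.

Let $Q_\sigma$ be the law under which the $R_{hi}$ are independent Poisson variables with their $P_\sigma$-means $\sum_bn_{hb}\lambda_{z_ib}$. It depends only on $z$ and the census.

For $S\subseteq[n]$, let $R_S$ denote the columns in $S$, and define the class sums
\[
 N^S_{h,\alpha}=\sum_{i\in S:\,\sigma_i=\alpha}R_{hi}.
\]
Under $P_\sigma$, the edges between two classes have independent uniform endpoints. This gives the \emph{allocation property}: under both $P_\sigma$ and $Q_\sigma$, given $N^S$ and $N^{S^c}$, the units counted by each class sum fall independently and uniformly on the nodes in that sum. Hence
\[
 \psi^S_\sigma:=P_\sigma(R_S)/Q_\sigma(R_S)
\]
is a function of $N^S$. Writing $\psi_\sigma=\psi_\sigma^{[n]}$, we have $\E_{Q_\sigma}[\psi_\sigma\mid R_S]=\psi_\sigma^S$. The entry $R_{hi}$ depends only on block $\{h,x_i\}$. So $\psi_\sigma^S$ is a product of independent factors, one per block, including the diagonal blocks $\{g,g\}$.

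\subsection{Pair laws}

Let $\gamma$ be a symmetric nonnegative matrix with positive row sums $w_\alpha$, and suppose $|w|\le n^2$. The \emph{pair law} $P_\gamma$ is the law of the count vector with generating function $\exp\{\frac12\sum\gamma_{\alpha\alpha'}(s_\alpha s_{\alpha'}-1)\}$. Put
\[
 Q=\bigotimes_\alpha\Poi(w_\alpha),\qquad
 \Gamma_{\alpha\alpha'}=\frac{\gamma_{\alpha\alpha'}}{\sqrt{w_\alpha w_{\alpha'}}},\qquad\theta=1-n^{-3}.
\]
Cauchy--Schwarz gives $\|\Gamma\|_{2\to2}\le1$.

\begin{lemma}\label{lem:pair}
\textup{(i)} There is $f_\gamma\ge0$ such that $P_\gamma(y)/Q(y)\le2f_\gamma(y)$ whenever $|y|\le2n^2$. If $\gamma'$ has the same row sums as $\gamma$, then
\[
 \log\E_Q[f_\gamma f_{\gamma'}]=\frac12\sum_{k\ge1}\frac{\theta^{2k}}{k}\tr\big[(\Gamma\Gamma')^k\big].
\]
\textup{(ii)} Let $Y,Y'$ be the margins of a table of independent Poisson variables with means $w_{\alpha\alpha'}$, of total at most $n^2/2$. Discard empty rows and columns, and put $W_{\alpha\alpha'}=w_{\alpha\alpha'}/\sqrt{\E Y_\alpha\,\E Y'_{\alpha'}}$. There are $F,F'\ge0$ with $\E F(Y)=\E F'(Y')\le n^{3\|W\|_*}$ and
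\[
 \frac{\PP(Y=y,Y'=y')}{\PP(Y=y)\PP(Y'=y')}\le2\sqrt{F(y)F'(y')}\qquad\text{whenever }|y|\le n^2.
\]
\end{lemma}

\begin{proof}
Let $f_\gamma$ be the $Q$-density of the convolution of $P_{\theta\gamma}$ with $\bigotimes\Poi((1-\theta)w_\alpha)$. Keeping only the outcome in which the second summand is zero gives
\[
 f_\gamma(y)Q(y)\ge e^{-(1-\theta)|w|/2}\theta^{|y|/2}P_\gamma(y).
\]
This proves the pointwise bound in (i).

The orthonormal Charlier polynomials $c_k$ of $Q$ have generating function
\[
 \mathcal E_t(y)=\prod_\alpha(1+t_\alpha/\sqrt{w_\alpha})^{y_\alpha}e^{-t_\alpha\sqrt{w_\alpha}}=\sum_kc_k(y)\frac{t^k}{\sqrt{k!}}.
\]
So $f\mapsto\E_Q[f\mathcal E_t]$ is unitary from $L^2(Q)$ onto the Bargmann space. This is the space of entire functions that are square integrable for the standard complex Gaussian law. Its inner product is invariant under orthogonal changes of variables. For real symmetric $M,M'$ of operator norm less than one, the Gaussian integral formula \cite[Appendix A]{Folland} reads
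\[
 \big\langle e^{t^\top Mt/2},e^{t^\top M't/2}\big\rangle=\det(I-MM')^{-1/2}.
\]
Substitution in the generating function gives $\E_Q[f_\gamma\mathcal E_t]=e^{\theta t^\top\Gamma t/2}$. This function lies in the Bargmann space. Generating functions determine measures, so its preimage in $L^2(Q)$ is $f_\gamma$. Expanding $-\frac12\log\det(I-\theta^2\Gamma\Gamma')$ proves (i).

In (ii), $(Y,Y')$ has a pair law on the disjoint union of the rows and columns. The transform of $f_\gamma$ is $e^{\theta t^\top Wt'}$. Let $s_j\le\theta$ be the singular values of $\theta W$. After orthogonal changes of $t$ and $t'$, the transform is $\sum_ks^k(t^k/\sqrt{k!})(t'^k/\sqrt{k!})$, summed over multi-indices. Hence
\[
 f_\gamma(y,y')=\sum_ks^k\phi_k(y)\phi_k'(y')
\]
for orthonormal systems $(\phi_k)$ and $(\phi'_k)$. The identity holds pointwise because the space is discrete. Take $F=\sum_k s^k\phi_k^2$ and $F'=\sum_k s^k\phi_k'^2$, and apply Cauchy--Schwarz. Both have mean $\prod_j(1-s_j)^{-1}$. Finally, convexity gives $-\log(1-\theta r)\le3r\log n$ for $r\in[0,1]$.
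\end{proof}

\section{Concentration inequalities}

For $s\in[0,1]^{L\times K}$, define $J(s)$ as in Section~\ref{sec:design} after keeping each unit of $U_a$ with probability $s_{ga}$ and each unit of $V_b$ with probability $s_{hb}$, independently. Put $\pi(s)=\sum\pi_{ga}s_{ga}$.

\begin{lemma}\label{lem:J}
The set function $J$ is supermodular. For every $s\in[0,1]^{L\times K}$,
\[
 J(s)\le\I^+\pi(s)\,n\log L,\qquad J_{\rm all}-J(s)\ge\I^-(1-\pi(s))\,n\log L.
\]
\end{lemma}

\begin{proof}
The coordinates of each margin are independent. So each term of $J$ is a sum of marginal entropies minus a joint entropy, which is supermodular.

Split $U_a$ at random into $k$ i.i.d.\ Poisson parts. The same argument gives supermodularity in the set of retained parts. The sum of the retained parts is sufficient, so retaining $j$ of them corresponds to $s_{ga}=j/k$. By continuity, $J$ is convex in each coordinate of $s$. Both inequalities therefore follow from their validity at the vertices of the cube.
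\end{proof}

\begin{lemma}[Information density]\label{lem:density}
Fix $\varepsilon,\eta>0$. With overwhelming $P_\sigma$-probability,
\begin{align}
 \psi_\sigma^S&\le L^{(\I^++\varepsilon)|S|}&&\text{for all $S$ with }|S|\ge n/\log^3n,\label{eq:dens-up}\\
 \psi_\sigma&\ge L^{(\I^--\varepsilon)|S^c|}\,\psi_\sigma^S>0&&\text{for all $S$ with }|S^c|\ge\eta n.\label{eq:dens-low}
\end{align}
\end{lemma}

\begin{proof}
Fix $S$, and let $s_{ga}$ be the fraction of class $(g,a)$ that lies in $S$. Let $\phi$ be the factor of $\psi^S_\sigma$ for block $\{g,h\}$, and put $\bar s=(|S\cap G_g|+|S\cap G_h|)/m$.

\emph{Moments of one factor.} Let $y$ be the vector of coordinates of $N^S$ in this block, and put $k=|y|$. Let $M$ be the number of edges in the block, a Poisson variable with bounded mean. By the allocation property,
\[
 P_\sigma(y)\le\E(2M)^k\prod_\alpha s_\alpha^{y_\alpha}/y_\alpha!\,.
\]
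Under $Q_\sigma$ the coordinates are independent Poisson with means of order $s_\alpha$. Hence $\phi\le e^{C\bar s}(Ck)^k$. Also, $k$ is at most twice the number of edges of the block that touch $S$, which is Poisson with mean $O(\bar s)$. These two facts control $\phi$ on $\{\phi\ge1\}$.

On $\{\phi<1\}$ we use $\phi^{1/2}\log^2\phi\le C(1-\phi)$. Both laws put mass $1-O(\bar s)$ on $y=0$, so $\E_{Q_\sigma}(1-\phi)_+\le C\bar s$. Together these bounds give, for a small $c$,
\begin{equation}\label{eq:moment}
 \E_{P_\sigma}\big[(\log\phi)^2e^{c|\log\phi|}\big]\le C\bar s .
\end{equation}

\emph{The mean.} For $g\ne h$, $\E\log\phi$ is the corresponding term of $J(s)$ with the table means perturbed by $O(n^{-1/5})$. Couple the two tables and use $|H(Y)-H(Y')|\le H(Y-Y')$. The term changes by $O(n^{-1/5}\log n)$. The diagonal blocks contribute $O(L)$ by \eqref{eq:moment}. So $\E\log\psi^S_\sigma=J(s)+O(n^{0.9})$.

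\emph{Union bound.} The sum of $\bar s$ over all blocks is $O(|S|\log n)$. By \eqref{eq:moment} and Bernstein's inequality, for $u\ge n^{0.95}$,
\[
 P_\sigma\big(|\log\psi^S_\sigma-J(s)|>u\big)\le2\exp\Big(-c\min\Big\{u,\frac{u^2}{|S|\log n}\Big\}\Big).
\]
For \eqref{eq:dens-up} take $u=\frac\varepsilon2|S|\log L$, and note that $\log\binom n{|S|}=O(|S|\log\log n)$. For \eqref{eq:dens-low} take $u=\frac{\varepsilon\eta}3n\log L$ and sum over all $2^n$ sets. Lemma~\ref{lem:J} concludes, since $n\pi(s)\sim|S|$ and $n(1-\pi(s))\sim|S^c|$.
\end{proof}

\begin{lemma}[Products over rows]\label{lem:rows}
Let $f_h\ge0$ be a function of row $h$ of $R$. If $t\ge n^{0.9}$ and $\prod_h\E_{Q_\sigma}f_h\le e^t$, then $P_\sigma(\prod_hf_h>e^{5t})\le e^{-ct}$.
\end{lemma}

\begin{proof}
Let $\widetilde P$ be $P_\sigma$ with the entries in diagonal blocks redrawn from $Q_\sigma$. Under $\widetilde P$ each row has its $Q_\sigma$-law. The blocks are independent, and each affects at most two rows. In this situation Finner's inequality \cite{Finner} states that $\E\prod_h f_h^{1/2}\le\prod_h(\E f_h)^{1/2}$. So $\widetilde P(\prod_h f_h>e^{5t})\le e^{-2t}$.

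The density $dP_\sigma/d\widetilde P$ is the product of the $L$ diagonal factors. By \eqref{eq:moment}, it exceeds $e^t$ with $P_\sigma$-probability at most $e^{CL-ct}$. The probability in the statement is thus at most $e^{CL-ct}+e^{-t}$.
\end{proof}

A block with exactly one edge reveals that edge to an analyst who knows $x$. Select each off-diagonal block independently with a fixed probability $\eta\in(0,1]$. Put $\widehat A_{ij}=\eta^{-1}e^{|\mu^{gh}|}$ if $\{i,j\}$ is the only edge of a selected block $\{g,h\}$, and $\widehat A_{ij}=0$ otherwise. Let $P^0_{ij}=B_{z_iz_j}$.

\begin{lemma}[Revealed edges]\label{lem:edges}
\textup{(i)} Under $P_\sigma$ or $\PP_\sigma$, $\|\widehat A-P^0\|_{\infty\to1}=o(n\log n)$ with overwhelming probability.

\textup{(ii)} For small $\delta$, from any matrix $A'$ with $\|A'-P^0\|_{\infty\to1}\le\delta n\log n$, one can compute in polynomial time an estimate of $z$ with at most $C\delta^{1/4}n$ errors.
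\end{lemma}

\begin{proof}
For $x_i\ne x_j$ we have $\E\widehat A_{ij}=(1+o(1))P^0_{ij}$. Pairs within a group carry total mass $O(L)$. For sign vectors $u,v$, the form $u^\top\widehat Av$ is a sum of $\binom L2$ independent bounded variables. It deviates from its mean by $n\log^{3/4}n$ with probability at most $2e^{-c_\eta n\sqrt{\log n}}$. A union bound over the $4^n$ pairs proves (i).

By Grothendieck's inequality, $\|\cdot\|_{\infty\to1}$ is within a constant factor of a norm given by a semidefinite program \cite{AN}. Minimize that norm of $A'-M$ over symmetric $M$ with entries in $[0,C\rho_n]$ and $\|M\|_*\le C\log n$. The matrix $P^0$ is feasible, so $\Delta=M-P^0$ has $\|\Delta\|_{\infty\to1}\le C\delta n\log n$. Then
\[
 \|\Delta\|_{2\to2}^4\le\sum_{i,j}\Delta_{ij}\,(\Delta_{j\cdot}\Delta\Delta_{\cdot i})\le Cn^2\rho_n^3\|\Delta\|_{\infty\to1}\le C\delta\log^4n .
\]
It follows that $\|\Delta\|_F^2\le\|\Delta\|_*\|\Delta\|_{2\to2}\le C\delta^{1/4}\log^2n$.

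Distinct rows of $P^0$ are at squared distance at least $c\log^2n/n$. Approximate $k$-means on the rows of $M$ makes at most a constant times $\|\Delta\|_F^2$, divided by this squared distance, errors, provided that this bound is below the smallest community size \cite[Lemma 5.3]{LR}. This proves (ii).
\end{proof}

\section{Decoupling two assignments}

Put $\xi=\lfloor e^{\sqrt{\log n}}\rfloor$. It exceeds every power of $\log n$, while $\log\xi=o(\log n)$.

For regular $\sigma,\sigma'$ with groups $G_g,G'_g$, define their \emph{common set} $S=S(\sigma,\sigma')$ in two steps.
\begin{enumerate}
\item Take the union of all intersections $G_g\cap G'_{g'}$ of size at least $m/\xi^4$.
\item While some class of $\sigma$ or $\sigma'$ has between $1$ and $m/\xi^2$ nodes outside the set, add those nodes.
\end{enumerate}
Each class is used at most once in the second step, so that step adds at most $2Kn/\xi^2$ nodes.

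Each $G_g$ has at most $C\xi^4$ partners $g'$ in the first step. We can describe $x'$ on $S$ by listing the partners, the nodes added in the second step with their values, and a partner for every other node of $S$. So, given $\sigma$ and $S$, the number of possible restrictions of $x'$ to $S$ is at most
\begin{equation}\label{eq:count}
 \exp\{C|S|\log\xi+n/\xi\}.
\end{equation}

Define the overlap matrix $k_{\alpha\alpha'}=\#\{i\notin S:\sigma_i=\alpha,\ \sigma'_i=\alpha'\}$. Let $N$ and $N'$ be the class sums over $S^c$ for $\sigma$ and $\sigma'$, with rows $N_h$ and $N'_h$. The next lemma says that $N'$ can be treated as fresh Poisson noise, although it is computed from the same data as $N$.

\begin{lemma}[Decoupling]\label{lem:decouple}
Let $\Sigma$ be a set of regular assignments whose pairs produce at most $\mathcal K$ different matrices $k$. For a large constant $C_1$ put
\[
 t(S)=C_1\Big(\log\binom n{|S|}+\log\mathcal K+\frac n{\sqrt\xi}\Big).
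\]
There are sets $\mathcal T_\sigma\subseteq\{|R|\le n^2\}$, $\sigma\in\Sigma$, each of overwhelming $P_\sigma$-probability, with the following property. For all $\sigma,\sigma'\in\Sigma$ with common set $S$, and every function $f\ge0$ of $(R_S,N')$,
\[
 \E_{P_\sigma}\big[f\,\one_{\mathcal T_\sigma\cap\mathcal T_{\sigma'}}\big]\le e^{8t(S)}\sup_{R_S}\E_{Q_{\sigma'}}[f\mid R_S].
\]
\end{lemma}

\begin{proof}
\emph{One row.} Under $Q_\sigma$, the vectors $N_h$ and $N_h'$ are the margins of a Poisson table with means of order $k_{\alpha\alpha'}m\rho_n$. Every entry of $k$ is below $m/\xi^4$. Every nonzero row or column sum of $k$ exceeds $m/\xi^2$. So the matrix $W$ of Lemma~\ref{lem:pair}(ii) satisfies
\[
 \|W\|_F^2\le C\sum_{\alpha,\alpha'}\frac{k_{\alpha\alpha'}}{k_{\alpha\cdot}}\cdot\frac{k_{\alpha\alpha'}}{k_{\cdot\alpha'}}\le\frac{CL}{\xi^2},
 \qquad\|W\|_*\le\sqrt{KL}\,\|W\|_F\le\frac{CL}\xi .
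\]
Let $F_h,F'_h$ be the functions of that lemma, and put $r_h(y')=Q_\sigma(N'_h=y')/Q_{\sigma'}(N'_h=y')$. For $|y|\le n^2$,
\begin{equation}\label{eq:onerow}
 Q_\sigma(N'_h=y'\mid N_h=y)\le2\sqrt{F_h(y)\cdot(F_h'r_h)(y')\cdot r_h(y')}\ Q_{\sigma'}(N'_h=y').
\end{equation}
Moreover $\E_{Q_{\sigma'}}r_h=1$, and
\[
 \prod_h\E_{Q_\sigma}F_h=\prod_h\E_{Q_{\sigma'}}[F'_hr_h]\le e^{CL^2\log n/\xi}\le e^{t(S)}.
\]

\emph{The typical sets.} Consider the three products
\[
 \prod_hF_h(N_h),\qquad\prod_h(F_h'r_h)(N_h'),\qquad\prod_hr_h(N_h').
\]
As a function of $R$, the first is determined by $\sigma$, $S$ and $k$. The other two are determined by $\sigma'$, $S$, $k$ and the census of $\sigma$.

For $\tau\in\Sigma$, let $\mathcal T_\tau$ be the event that $|R|\le n^2$, that the first product is at most $e^{5t(S)}$ for every pair with $\sigma=\tau$, and that the other two are at most $e^{5t(S)}$ for every pair with $\sigma'=\tau$. For each $S$ this imposes at most $3\mathcal Kn^{KL}$ distinct conditions. By Lemma~\ref{lem:rows}, each fails with $P_\tau$-probability at most $e^{-ct(S)}$. The sum over $S$ is negligible when $C_1\ge1/c$.

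\emph{Conclusion.} By the allocation property,
\[
 P_\sigma(N'=y'\mid R_S,N)=\prod_hQ_\sigma(N'_h=y'_h\mid N_h).
\]
For values of $(N,N')$ that occur on $\mathcal T_\sigma\cap\mathcal T_{\sigma'}$, \eqref{eq:onerow} bounds this by $2^Le^{15t(S)/2}Q_{\sigma'}(N'=y')$. Multiply by $f$ and sum over $y'$. The claim follows because $N'$ is independent of $R_S$ under $Q_{\sigma'}$.
\end{proof}

\paragraph{Deleting a row.} Suppose that row $g_0$ is removed from $R$, and let $P_\sigma$, $Q_\sigma$ and $\psi^S_\sigma$ refer to the remaining rows. The blocks containing $g_0$ then have factor one, which changes $\E\log\psi^S_\sigma$ by $O(L)$. Lemmas \ref{lem:density}, \ref{lem:rows} and \ref{lem:decouple} hold with the same proofs, with products taken over $h\ne g_0$.

\section{Proofs for observed designs}\label{app:observed}

\subsection{Recovery in Theorem~\ref{thm:observed}}

Fix a regular $\sigma$ and a small constant $\eta>0$. Assign the off-diagonal blocks independently to three batches with probabilities $\eta$, $\eta$ and $1-2\eta$. Given this assignment, the batches contain independent data.

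We will use polynomially many deterministic bounded weight sequences indexed by $h$. By Hoeffding's inequality, with probability $1-o(1)$ the following holds for all of them and all $g$: the sum over those $h$ with $\{g,h\}$ in a given batch is within $o(L)$ of its mean.

\emph{Step 1: a rough estimate.} Lemma~\ref{lem:edges}, applied to the first batch, gives $\hat z^{(1)}$ with $o(n)$ errors. The later steps use only estimated parameters and the label-free totals $|\mu^{gh}|$. We may therefore name the communities so that the matching permutation is the identity.

\emph{Step 2: accuracy in every group.} Form $\widehat A$ from the second batch and put $Y_i(b)=\sum_{j:\hat z^{(1)}_j=b}\widehat A_{ij}$. Given the batch assignment and Step 1, $Y_i(b)$ has mean $d_{z_i}(b)+o(\log n)$ and variance $O(\log n)$.

The sum $\sum_{i\in G_g}\|Y_i-\E Y_i\|_1$ has mean $O(m\sqrt{\log n})$. It has bounded differences in at most $L$ independent blocks. So it is $o(m\log n)$ for all $g$, with probability $1-o(1)$.

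It follows that the average of $Y_i$ over $\{i:\hat z^{(1)}_i=a\}$ is $d_a+o(\log n)$. The vectors $d_a$ are at distance at least $c\log n$ from one another. Assigning each node to the nearest average gives $\hat z^{(2)}$ with $o(m)$ errors in every group. Its census and the averages estimate every $\pi_{ga}$ and $B_{ab}$ within a factor $1+o(1)$. Let $\widehat\Lambda^g_a$ be the resulting plug-in intensities, restricted to the third batch.

\emph{Step 3: local tests.} Let $i\in G_g$. For each third-batch block $\{g,h\}$ with $R_{hi}=1$, compute the mark $(h,u,v)$ using $\hat z^{(2)}$. Assign $i$ to the community that maximizes
\[
 \mathrm{score}_a=\sum_{\text{marks}}\log\widehat\Lambda^g_a(h,u,v)-|\widehat\Lambda_a^g| .
\]
Every mark has $|v|=|u|+1$, so the intensities are positive. Their ratios for different $a$ are bounded. Since $K$ is fixed, they can be computed in polynomial time.

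Suppose $z_i=a$. Given $R_{hi}=1$, an edge of the block touches a mislabelled node other than $i$ with probability $o(1)$. The table of the edges not at $i$ is within $o(1)$ in total variation of the Poisson table $X$. So the sub-probability law of the mark from block $\{g,h\}$ is within $o(\log n/L)$ of $\Lambda^g_a(h,\cdot)$, and hence of $\widehat\Lambda^g_a(h,\cdot)$. Independence of the blocks and $1+y\le e^y$ give
\[
 \E\exp\{t(\mathrm{score}_{a'}-\mathrm{score}_a)\}\le\exp\{-\CH_t(\widehat\Lambda^g_a,\widehat\Lambda^g_{a'})+o(\log n)\}.
\]
Choose $t$ to maximize $\CH_t(\Lambda^g_a,\Lambda^g_{a'})$. The exponent is then $-(1-2\eta)\CH(\Lambda^g_a,\Lambda^g_{a'})+o(\log n)$. Since $\CH\le C\log n$, the expected number of errors is at most $n^{1-\Dx+C\eta+o(1)}$. This tends to zero for small $\eta$. \qed

\subsection{Impossibility in Theorem~\ref{thm:observed}}\label{app:obs-lower}

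Let $\Dx\le1-2\varepsilon$ with $0<\varepsilon<1/4$. Let $\mathcal U$ consist of the first $\lfloor n^{1-\varepsilon}\rfloor$ nodes, and let $\mathcal F$ record the labels and the induced graph outside $\mathcal U$. For each $g$ choose a pair $(a,a')$ that minimizes $\CH(\Lambda^g_a,\Lambda^g_{a'})$.

Consider $i\in\mathcal U$ with $\sigma_i=(g,a)$. Let $\Delta_i$ be the change in the log-likelihood of $R$ when $z_i$ is replaced by $a'$. Let $\Delta_i^0$ be the same quantity for the off-diagonal blocks of the survey of the graph induced on $\mathcal U^c\cup\{i\}$.

The likelihood of a block is a sum over binary matrices with the observed margins. Comparing the two sums term by term shows that block $\{g,h\}$ contributes $c_h+\ell_h$ to $\Delta^0_i$, where
\begin{equation}\label{eq:llr}
 c_h=\sum_{j\in G_h\setminus\mathcal U}\log\frac{1-B_{a'z_j}}{1-B_{az_j}},\qquad|\ell_h|\le Cr_h .
\end{equation}
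Here $r_h$ is the number of neighbours of $i$ in $G_h\setminus\mathcal U$. The same decomposition holds for $\Delta_i$.

\emph{The moment generating function.} The event $r_h\ge2$ contributes $O(\log^2n/L^2)$ to $\E e^{t\ell_h}$. On $\{r_h=1\}$, the laws of the block's data under $a$ and $a'$ are within $o(\log n/L)$ of their Poisson versions. For the latter, the mark is sufficient. Hence, given typical labels outside $\mathcal U$, and uniformly in $t\in[0,1]$,
\[
 \E[e^{t\ell_h}-1]=\sum_{u,v}\big[(\Lambda^g_a)^{1-t}(\Lambda^g_{a'})^t-\Lambda_a^g\big](h,u,v)+o(\log n/L).
\]
Given those labels, the variables $\E[e^{t\ell_h}-1\mid\mathcal F]$ are independent over $h$. They and their derivatives in $t$ are $O(\log n/L)$. Apply Hoeffding's inequality on a grid of values of $t$. With probability $1-o(1)$, for all $g$ and $t$,
\[
 \varphi_g(t):=\log\E[e^{t\Delta_i^0}\mid\mathcal F,\sigma_i]=-\CH_t(\Lambda^g_a,\Lambda^g_{a'})+o(\log n).
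\]

\emph{A misleading node.} The marks $(h,0,e_b)$ alone give $\CH_{1/2}\ge c\log n$, while $\CH_0=\CH_1=0$. So $\varphi_g$ has an interior minimizer $t_*$. Uniformly in $t$,
\[
 \varphi_g''(t)\asymp\sum_h\E[\ell_h^2\one\{r_h=1\}\mid\mathcal F]+o(1).
\]
The values of $\varphi_g$ at $0$, $\frac12$ and $1$ therefore force $\varphi_g''(t_*)\asymp\log n$.

Under the law tilted by $e^{t_*\Delta^0_i}$, the variable $\Delta_i^0$ has mean zero. It is a sum of independent terms whose absolute third central moments total $O(\log n)$. By the Berry--Esseen theorem it lies in $[\sqrt{\log n},2\sqrt{\log n}]$ with tilted probability at least $c$. Undoing the tilt and averaging over $g$, the event $\Delta_i^0\ge\sqrt{\log n}$ has probability at least $n^{-\Dx-o(1)}$ given $\mathcal F$. These events are conditionally independent over $i\in\mathcal U$. So one of them occurs with probability $1-o(1)$.

\emph{Restoring the other nodes.} By \eqref{eq:llr}, $|\Delta_i-\Delta^0_i|\le o(1)+CZ_i$. Here $Z_i$ counts the edges at $i$ that lie in the diagonal block, or in a block with an edge touching $\mathcal U\setminus\{i\}$.

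By Chernoff's bound, with probability $1-o(1)$ every $g$ lies in $O(Ln^{-\varepsilon})$ blocks with an edge touching $\mathcal U$. Condition on the labels and on the edges not at $i$, and suppose that they satisfy this bound. Then $Z_i$ is at most a constant times the sum of independent Bernoulli variables of total mean $O(n^{-\varepsilon}\log n)$, on the event $\max_{h,j}R_{hj}\le3$. That event has probability $1-o(1)$. Hence $\max_iZ_i\le C/\varepsilon$ with probability $1-o(1)$.

The prior odds of $a'$ against $a$ are bounded. So, with probability $1-o(1)$, the true $z$ has posterior probability at most $\delta_n=O(e^{-\sqrt{\log n}})$. Any estimator then succeeds with probability at most $o(1)+K!\,\delta_n$. \qed

\section{Proofs for hidden designs below the threshold}\label{app:lower}

Assume $\I^+\le1-3\varepsilon$. Divide $[L]$ into $\xi$ \emph{bundles} of nearly equal size. Condition on $z$, on a regular census, and on the bundle that contains each $x_i$. Then $\sigma$ is uniform on the set $\Sigma$ of compatible assignments, and all of these have the same law $Q=Q_\sigma$.

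The overlap matrices vanish between different bundles, so $\log\mathcal K\le CL^2\log n/\xi$ in Lemma~\ref{lem:decouple}. Let $\widetilde\psi_\sigma$ equal $\psi_\sigma$ on the intersection of $\mathcal T_\sigma$ with the event \eqref{eq:dens-up}, and zero elsewhere. Call a pair \emph{close} if $|S(\sigma,\sigma')|\ge n/\log^3n$.

\begin{proposition}[Second moment]\label{prop:second}
For independent uniform $\sigma,\sigma'\in\Sigma$,
\[
 \E\big[\E_Q[\widetilde\psi_\sigma\widetilde\psi_{\sigma'}];\ \text{close}\big]\le e^{-\sqrt n},\qquad
 \E\big[\E_Q[\widetilde\psi_\sigma\widetilde\psi_{\sigma'}];\ \text{not close}\big]\le e^{C\xi^4\log n}.
\]
\end{proposition}

\begin{proof}
Fix $\sigma$. Within one bundle and one community, $x'$ distributes $\Theta(n/\xi)$ nodes uniformly among groups of prescribed sizes $O(m)$. Since $M(M-1)\cdots(M-s+1)\ge(M/e)^s$,
\begin{equation}\label{eq:spread}
 \PP(x'\text{ takes prescribed values at $s$ given nodes})\le(C\xi/L)^s .
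\end{equation}

\emph{Close pairs.} Apply Lemma~\ref{lem:decouple} to $f=\psi_{\sigma'}\one\{\psi^S_{\sigma'}\le L^{(1-2\varepsilon)|S|}\}$. Since $\E_Q[\psi_{\sigma'}\mid R_S]=\psi^S_{\sigma'}$ and $t(S)=o(|S|\log n)$,
\[
 \E_Q[\widetilde\psi_\sigma\widetilde\psi_{\sigma'}]\le L^{(1-2\varepsilon+o(1))|S|}.
\]
By \eqref{eq:count} and \eqref{eq:spread}, $\PP(|S|=s)\le L^{-(1-o(1))s}$ for $s\ge n/\log^3n$. Summing over $s$ proves the first bound.

\emph{Other pairs: a trace bound.} Under $P_\sigma$, the matrix $R$ has the pair law with
\[
 \gamma_{(h,i),(g,j)}=\lambda_{z_iz_j}\one\{x_i=g,\ x_j=h\}.
\]
Its row sums are the same for all $\sigma\in\Sigma$. The normalized matrix satisfies $0\le\Gamma\le C\bar\Gamma$ entrywise, where $\bar\Gamma_{(h,i),(g,j)}=m^{-1}\one\{x_i=g,x_j=h\}$. Put $\Omega_{gg'}=|G_g\cap G'_{g'}|/m$. Multiplying out,
\[
 (\bar\Gamma\bar\Gamma')_{(h,i),(g,j)}=m^{-1}\Omega_{hg}\one\{x_i=x_j'\},\qquad
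 (\bar\Gamma\bar\Gamma'\bar\Gamma)_{(h,i),(g,j)}=m^{-1}\Omega_{hx_j}\Omega_{gx_i}.
\]
Therefore
\[
 \tr(\Gamma\Gamma')\le C(\tr\Omega)^2,\qquad
 \tr[(\Gamma\Gamma')^2]\le C(\tr\Omega^2)^2\le C\|\Omega\|_F^4,\qquad
 \|\Gamma\Gamma'\Gamma\|_F^2\le C\|\Omega\|_F^4 .
\]
The last bound also holds with $\Gamma$ and $\Gamma'$ exchanged. Both matrices are contractions, so for $k\ge3$,
\[
 \tr[(\Gamma\Gamma')^k]\le\|\Gamma\Gamma'\Gamma\|_F\|\Gamma'\Gamma\Gamma'\|_F\le C\|\Omega\|_F^4 .
\]
Put $\zeta=\max\{\tr\Omega,\|\Omega\|_F^2\}$. Lemma~\ref{lem:pair}(i) now gives
\begin{equation}\label{eq:zeta}
 \E_Q[\widetilde\psi_\sigma\widetilde\psi_{\sigma'}]\le4\exp(C\zeta^2\log n).
\end{equation}
If the pair is not close, then $\zeta\le C|S|/m+L/\xi^4\le Cm/\log^2n$.

\emph{Other pairs: the tail of $\zeta$.} Let $r\ge\xi^2$. By \eqref{eq:spread}, $x$ and $x'$ agree on at least $s\ge rm$ nodes with probability at most $\binom ns(C\xi/L)^s\le e^{-s}$. This bounds the tail of $\tr\Omega$.

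Next, let $s$ be the number of nodes in intersections $G_g\cap G'_{g'}$ of size greater than $\xi$. Then $\|\Omega\|_F^2\le C\xi\log n+Cs/m$, so $\|\Omega\|_F^2\ge r$ forces $s\ge crm$. For a given $s$ there are at most $s/\xi$ such intersections, and $e^{o(s)}$ choices for their indices and sizes. There are then at most $(Cm/\xi)^s$ choices for their nodes. By \eqref{eq:spread}, this value of $s$ has probability at most $(Cm/L)^s\le(C/\log n)^s$.

We conclude that $\PP(\zeta\ge r)\le2e^{-rm}$ for $r\ge\xi^2$. On the range $r\le Cm/\log^2n$ we have $r^2\log n=o(rm)$. So the values $\zeta\ge\xi^2$ contribute $o(1)$ to the expectation of \eqref{eq:zeta} over pairs that are not close. The second bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}(i)]
Work in the Poisson model with the conditioning above. Let $\Psi$ be the average of $\psi_\sigma$ over $\Sigma$, and draw $\sigma'$ from the posterior given $R$. The triple $(\sigma,\sigma',R)$ has density $\psi_\sigma\psi_{\sigma'}/\Psi$ with respect to two uniform assignments and $Q$.

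The event $\Psi<e^{-n^{1/3}}$ has probability at most $e^{-n^{1/3}}$. The truncations in $\widetilde\psi_\sigma$ and $\widetilde\psi_{\sigma'}$ remove negligible probability. So the first bound of Proposition~\ref{prop:second} shows that $\sigma$ and $\sigma'$ are close with negligible probability.

Fix $\delta>0$, and let $E$ be the event that $\hat x$ agrees with $x$ on at least $\delta n$ nodes. Given $R$, take two independent posterior draws conditioned on $E$. By Cauchy--Schwarz they agree with each other on at least $\delta^2n$ nodes in expectation. So they agree on at least $\delta^2n/2$ nodes with probability at least $\delta^2/2$. Such a pair is close, since at most $n/\xi^4$ agreements lie outside its common set.

Thus $\frac12\delta^2P(E)^2\le P(\text{close})$, and $E$ is negligible. Apply \eqref{eq:transfer}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}(i)]
\emph{Recovery.} Assign $i$ to the community that maximizes $\sum_h(R_{hi}\log\nu_a(h)-\nu_a(h))$. Given $z_i=a$, and for bounded positive $w_h$,
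\[
 \E\prod_hw_h^{R_{hi}}=\Big(1+\frac1n\sum_h\nu_a(h)(w_h-1)\Big)^{n-1}.
\]
Taking $w_h=(\nu_{a'}(h)/\nu_a(h))^t$ in Chernoff's bound gives error probability $O(n^{-\Down})$ for each node. This argument is valid for every $L$.

\emph{Impossibility.} Let $E$ be an event determined by $(z,R)$. Apply Cauchy--Schwarz under $Q$, then Proposition~\ref{prop:second} and \eqref{eq:transfer}. Average over $z$ and the bundles using Jensen's inequality. For every regular census this gives
\begin{equation}\label{eq:compare}
 \PP(E\mid\text{census})\le o(1)+e^{n^{o(1)}}\,\mathbb Q(E)^{1/2}.
\end{equation}
Under $\mathbb Q$, the vector $z$ is uniform with the given community sizes and $R\sim Q$. At the cost of a factor $(n+1)^K$ we may instead draw the $z_i$ independently with those frequencies. The pairs $(z_i,R_{\cdot i})$ are then i.i.d. Given $z_i=a$, the column has independent Poisson entries with means $(1+O(n^{-1/5}))\nu_a(h)$.

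Take the two communities that attain $\Down$, and tilt to the Chernoff point of their column laws. There the log-likelihood ratio has mean zero and variance $O(\log n)$. By Chebyshev's inequality, the Bayes error for one node is at least $n^{-\Down-o(1)}$. If $\limsup\Down<1$, exact recovery has $\mathbb Q$-probability at most $K!(1-n^{-\Down-o(1)})^n$, which is negligible. Now use \eqref{eq:compare}.

If all $\nu_a$ are equal, the column laws are within $o(1)$ in total variation. The largest posterior probability of a node's label then has mean $\max_a\pi_a+o(1)$. These posterior probabilities are i.i.d.\ over the nodes, and the labels are independent given $R$. By two applications of Hoeffding's inequality, accuracy above $\max_a\pi_a+\delta$ has $\mathbb Q$-probability at most $e^{-c\delta^2n}$. Again \eqref{eq:compare} concludes.
\end{proof}

\section{Proofs for hidden designs above the threshold}\label{app:upper}

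Assume $\I^-\ge1+3\varepsilon$. We prove Theorem~\ref{thm:design}(ii) in three steps. We first recover most nodes, then most nodes of every group, and finally all nodes. Theorem~\ref{thm:hidden}(ii) then follows from Theorem~\ref{thm:observed}.

\begin{lemma}[Reciprocity is unlikely by chance]\label{lem:recip}
Let $\sigma$ be regular. Let $x'$ differ from $x$ at $u$ nodes, with $|G'_g\setminus G_g|\le\vartheta m$ for all $g$. Call an ordered pair $(i,j)$ \emph{eligible} if $x_i'$, $x_i$ and $x_j$ are distinct.

\textup{(i)} If $\vartheta=O(1)$, then for any $g_0$, the $P_\sigma$-probability that \eqref{eq:recip} holds for all $g,h\ne g_0$ is at most $e^{CL-cu\log n}$.

\textup{(ii)} If $\vartheta$ is small, the $\PP_\sigma$-probability that $x'$ is reciprocal and at least $k\ge1$ eligible pairs are edges is at most $54(C\vartheta)^{k/54}$.
\end{lemma}

\begin{proof}
Colour the groups independently and uniformly with colours $1,2,3$. Select $(i,j)$ if $x'_i$, $x_i$ and $x_j$ have colours $1$, $2$ and $3$, respectively. Each eligible pair is selected with probability $1/27$.

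Fix the colouring, and consider the equations \eqref{eq:recip} with $g$ of colour 1 and $h$ of colour 3. A selected edge adds one to $R_{x_ji}$ and one to $R_{x_ij}$. The first entry occurs only in equation $(x_i',x_j)$. The second occurs in none of these equations, because its row has colour 2.

Let $Y_{gh}$ count the selected edges with $x_i'=g$ and $x_j=h$. These counts are independent, with means at most $C\vartheta$. Given all unselected edges, the equations prescribe the value of every $Y_{gh}$.

(i) Some colouring has $\sum\E Y_{gh}\ge cu\log n$. The terms that involve $g_0$ contribute $O(L)$. A Poisson variable with bounded mean $\mu$ takes any given value with probability at most $e^{-c\mu}$. Multiplying these bounds proves (i).

(ii) We have $\PP_\sigma(Y_{gh}=y)\le(C\vartheta)^y$. So, for each colouring, the probability of reciprocity with at least $k/54$ selected edges is at most $(C\vartheta)^{k/54}$. For any fixed graph, a random colouring selects at least a fraction $1/54$ of the eligible edges with probability at least $1/54$. Fubini's theorem proves (ii).
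\end{proof}

\subsection{Most nodes}

\begin{lemma}\label{lem:most}
Fix $\delta>0$ and $g_0\in[L]$. There is an estimator $\hat\sigma$ that does not use row $g_0$ and, with overwhelming $P_\sigma$-probability, makes at most $\delta n$ errors up to a relabelling of the communities.
\end{lemma}

\begin{proof}
Delete row $g_0$ and fix a small $\eta>0$. Apply Lemma~\ref{lem:decouple} to the set of all regular assignments. Here $\mathcal K\le\binom{n+K^2L^2}{n}=e^{O(n\log\log n)}$, so $t(S)=o(n\log n)$.

Accept a regular $\sigma'$ if $R\in\mathcal T_{\sigma'}$ and \eqref{eq:dens-low} holds for $\sigma'$. The truth is accepted with overwhelming probability.

Suppose that $S=S(\sigma,\sigma')$ has $|S^c|\ge\eta n$. Let $f$ indicate that $\psi_{\sigma'}\ge L^{(1+2\varepsilon)|S^c|}\psi^S_{\sigma'}>0$. Markov's inequality gives $\E_{Q_{\sigma'}}[f\mid R_S]\le L^{-(1+2\varepsilon)|S^c|}$. By Lemma~\ref{lem:decouple},
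\[
 P_\sigma(R\in\mathcal T_\sigma,\ \sigma'\text{ is accepted})\le L^{-(1+2\varepsilon)|S^c|}e^{o(n\log n)}.
\]
By \eqref{eq:count}, at most $L^{|S^c|}e^{o(n\log n)}$ assignments have a given common set $S$ with $\sigma$. So, with overwhelming probability, no assignment with $|S^c|\ge\eta n$ is accepted.

At most $L^{\eta n}e^{o(n\log n)}$ assignments remain, and this collection depends only on $\sigma$. An accepted assignment has $\psi_{\sigma'}>0$, so it satisfies \eqref{eq:recip} for $g,h\ne g_0$. By Lemma~\ref{lem:recip}(i) and a union bound, with overwhelming probability every accepted $x'$ has at most $C\eta n$ errors. Let $\hat x$ be one of them.

Now form the matrix of Lemma~\ref{lem:edges} from all blocks that avoid $g_0$, using $\hat x$ in place of $x$. With overwhelming probability, every set of $C\eta n$ nodes has total degree $O(\eta n\log n)$. So only $O(\eta n\log n)$ blocks are read differently than under $x$. Each of them changes the matrix by $O(1)$ in entrywise $\ell_1$ norm. Lemma~\ref{lem:edges} gives $\hat z$ with at most $C\eta^{1/4}n$ errors. Take $\eta$ small.
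\end{proof}

Letting $\delta\to0$ slowly and using \eqref{eq:transfer} proves the first claim of Theorem~\ref{thm:design}(ii).

\subsection{Most nodes of every group}

\begin{lemma}\label{lem:group}
Fix $\vartheta>0$. There are estimators $\widehat G_g$ such that, with overwhelming $P_\sigma$-probability, $|\widehat G_g\triangle G_g|\le\vartheta m/2$ for every $g$.
\end{lemma}

\begin{proof}
Fix $g$. Throughout, $h\ne g$. We will choose a large constant $M$ and then a small constant $\delta$.

\emph{The opposite margins.} Put $V_h=(\sum_{j:\sigma_j=(h,b)}R_{gj})_b$. Define $\widehat V_h$ in the same way from the estimator of Lemma~\ref{lem:most} that omits row $g$, with its communities correctly relabelled.

Given the other rows and $V$, the units of row $g$ outside $G_g$ are uniform within their classes. By Cauchy--Schwarz, the expected number that fall on misclassified nodes is at most $C\|V\|_2\sqrt{\delta L}$. With overwhelming probability, $\|V\|_2^2\le CL$ and the diagonal block has at most $\sqrt L$ edges. By Chernoff's bound, with overwhelming probability,
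\begin{equation}\label{eq:V}
 \#\{h:\widehat V_h\ne V_h\}\le C\sqrt\delta L .
\end{equation}

\emph{The test.} A \emph{candidate} is a set $\widetilde G$ of nodes divided into parts $\widetilde G_a$ with $\big||\widetilde G_a|-n\pi_{ga}\big|\le\sqrt m\log n$. For $T\subseteq\widetilde G$ put
\[
 Y_h=\Big(\sum_{i\in\widetilde G_a\cap T}R_{hi}\Big)_a,\qquad Y'_h=\Big(\sum_{i\in\widetilde G_a\setminus T}R_{hi}\Big)_a .
\]
We compare two laws for $Y_h$. For the first, draw $(U,V)\sim p_{gh}$ and split $U=Y+Y'$, sending each unit of $U_a$ to $Y_a$ with probability $|\widetilde G_a\cap T|/|\widetilde G_a|$. Let $q_h(y\mid y',v)$ be the conditional law of $Y$, chosen arbitrarily on null conditions.

For the second, let $k$ be a nonnegative integer $K\times K$ matrix with row sums $|\widetilde G_a\cap T|$. Let $Q_{k,h}$ be the product Poisson law with means $(\sum_bk_{ab}\nu_b(h))_a$. Define
\[
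 f_h(y,y',v)=\log\frac{q_h(y\mid y',v)}{Q_{k,h}(y)}\quad\text{clipped to }[-M,M].
\]
Accept the candidate if, for some relabelling of the communities in $\widehat V$,
\[
 \sum_hf_h(Y_h,Y_h',\widehat V_h)\ge(1+\varepsilon)|T|\log L
\]
for all $T\subseteq\widetilde G$ with $|T|\ge\vartheta m/8$ and all $k$. Let $\widehat G_g$ be any accepted candidate.

For such $T$ we have $|T|\log L\ge c\vartheta L$. By \eqref{eq:V}, replacing $\widehat V$ by $V$ changes the sum by at most $CM\sqrt\delta L$. This is below $\frac\varepsilon4|T|\log L$ when $\delta$ is small.

\emph{The true group is accepted.} Under the first law, the unclipped logarithm has mean at least
\[
 I(Y;Y',V)=I(U;V)-I(Y';V),
\]
because $Y$ and $Y'$ are independent. Its positive part is at most $-\log Q_{k,h}(Y)$. This has a bounded second moment, since the two laws of $Y$ have comparable bounded means. So clipping lowers the mean by at most $C/M$.

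Apply Lemma~\ref{lem:J} with $s$ equal to one outside group $g$. It shows that the sum of the means over $h$ is at least $(\I^--o(1))|T|\log L-CL/M$. This exceeds $(1+2\varepsilon)|T|\log L$ when $M$ is large.

For the true group with its true parts, the triples $(Y_h,Y'_h,V_h)$ are independent over $h$. Each is within $o(1)$ of the first law in total variation. By Hoeffding's inequality, each test fails with probability at most $e^{-c'L}$, where $c'>0$ depends on $\varepsilon,\vartheta,M$. There are only $e^{O(m)}$ choices of $(T,k)$, and $m=o(L)$.

\emph{Distant candidates are rejected.} Suppose that $T=\widetilde G\setminus G_g$ has at least $\vartheta m/8$ nodes. Take $k_{ab}=\#\{i\in\widetilde G_a\cap T:z_i=b\}$. Now $Y'$ and $V$ depend only on edges that touch $G_g$, while $Y$ depends only on edges that do not.

The edges from $T$ to nodes outside $T$ give independent Poisson contributions to $Y$. Their means differ from those of $\bigotimes_hQ_{k,h}$ by $O(Ln^{-1/5})$ in total. The expected number of edges inside $T$ is $O(1)$. So we can couple $Y$ with a vector $\widetilde Y\sim\bigotimes_hQ_{k,h}$ that is independent of $(Y',V)$, in such a way that the number of $h$ with $Y_h\ne\widetilde Y_h$ is at most twice a $\Poi(CLn^{-1/5})$ variable. This number exceeds $L/\sqrt{\log n}$ with probability at most $e^{-cL\sqrt{\log n}}$. That is negligible even after a union bound over all $e^{O(L)}$ candidates.

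For all $y'$ and $v$ we have $\E e^{f_h(\widetilde Y_h,y',v)}\le1+e^{-M}$. So, for each relabelling of $V$, Markov's inequality gives
\[
 P_\sigma\Big(\sum_hf_h(\widetilde Y_h,Y'_h,V_h)\ge(1+\tfrac\varepsilon2)|T|\log L\Big)\le\exp(Le^{-M})\,L^{-(1+\varepsilon/2)|T|}.
\]
There are at most $\binom n{t}e^{O(m)}\le L^te^{O(m)}$ candidates with $|T|=t$. For large $M$ the union bound is negligible.

Hence every accepted candidate has $|\widetilde G\setminus G_g|<\vartheta m/8$. Its size is $|G_g|+o(m)$, which proves the bound for $g$. A union bound over $g$ finishes the proof.
\end{proof}

\subsection{All nodes}

\begin{proof}[Proof of exact recovery in Theorem~\ref{thm:design}(ii)]
Work under $\PP_\sigma$, and fix a small $\vartheta$. Return any reciprocal $x'$ with $|G'_g\triangle\widehat G_g|\le\vartheta m/2$ for all $g$. By Lemma~\ref{lem:group} and \eqref{eq:transfer}, with probability $1-o(1)$ the truth qualifies, and every qualifying $x'$ has $|G_g'\setminus G_g|\le\vartheta m$ for all $g$.

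Under \eqref{eq:C}, Chernoff's bound gives $c_0>0$ such that all degrees are at least $2c_0\log n$ with probability $1-o(1)$. Also $\max_{h,i}R_{hi}\le3$ with probability $1-o(1)$, since $nL(C\log n/L)^4\to0$. On these events, a map $x'$ with $u$ errors has at least $c_0u\log n$ eligible edges.

By Lemma~\ref{lem:recip}(ii), the probability that some $x'\ne x$ qualifies is at most
\[
 o(1)+\sum_{u\ge1}(nL)^u\cdot54\,(C\vartheta)^{c_0u\log n/54}.
\]
This tends to zero when $\vartheta$ is a small enough constant.
\end{proof}

\section{Proofs of the remaining statements}

Let $U_{-a}$ be $U$ without coordinate $a$. The two margins have the same total, so $(U_{-a},V)$ determines $U_a$. Also $U_a$ is independent of $U_{-a}$. Hence
\begin{equation}\label{eq:drop}
 I(U;V)=H(U_a)+I(U_{-a};V).
\end{equation}
Write $\mu_{\min}=\min\mu^{gh}_{ab}$. At least $L\pi(\mathcal S^c)/(K\beta)$ groups have a class outside $\mathcal S$. By \eqref{eq:drop}, each block that meets such a group contributes at least $H(\Poi(\mu_{\min}))$ to $J_{\rm all}-J(\mathcal S)$. Therefore
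\begin{equation}\label{eq:Iminus}
 \I^-\ge\frac{L(L-1)}{2K\beta\,n\log L}\,H(\Poi(\mu_{\min})).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
If $J(\mathcal S)\le\pi(\mathcal S)J_{\rm all}$ for all $\mathcal S$, then $\I^-=\I=\I^+$.

(a) The function $J(\mathcal S)-\I^+\pi(\mathcal S)n\log L$ is supermodular with maximum zero. Its maximizers are therefore closed under unions. The union of all maximizers is nonempty and invariant under permutations of the groups and of the communities. So it contains every class, and $\I^+=\I$.

(b) In this part, constants depend only on $K$, $\beta$ and the bound on $\max\bar B/\min\bar B$. Suppose first that $\mu_{\min}\ge\mu_0$ for a large constant $\mu_0$, and put $\ell=\frac12\log\mu_{\min}$. Every entry of the table $X$ and every coordinate of its margins has entropy $\ell+O(1)$.

Given the entries outside row $a$ and column $1$, the pair $(U_{-a},V)$ determines the remaining $2K-1$ entries. So $H(U_{-a},V)\ge(2K-1)\ell-C$, and $I(U_{-a};V)\le C$. By \eqref{eq:drop}, $I(U;V)=\ell+O(1)$.

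Suppose that a fraction $r$ of the groups lie wholly in $\mathcal S$ and a fraction $r'$ lie partly in it. Then $\pi(\mathcal S)\ge r+r'/\beta$ and $\pi(\mathcal S^c)\le1-r$. Counting blocks gives
\[
 J(\mathcal S)\le\tfrac{L^2}2\big[r^2(\ell+C)+Cr'\big],\qquad
 J_{\rm all}-J(\mathcal S)\ge\tfrac{L^2}2\cdot\tfrac34(1-r^2)(\ell-C).
\]
Since $r(1+r)\ge2r^2$, for large $\ell$ we have
\[
 r^2(\ell+C)+Cr'\le\tfrac34(r+r'/\beta)(1+r)(\ell-C).
\]
Hence $\pi(\mathcal S^c)J(\mathcal S)\le\pi(\mathcal S)(J_{\rm all}-J(\mathcal S))$, and the three ratios coincide.

If instead $\mu_{\min}<\mu_0$, then $H(\Poi(\mu_{\min}))\ge c\mu_{\min}$. By \eqref{eq:Iminus}, $\I^-\ge c\min\bar B$. For large $b_0$ all three ratios are then at least two.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
(i) Recovery was proved for every $L$ in Appendix~\ref{app:lower}. For the converse, fix a small $\kappa$. Split each group uniformly at random into the same number of parts, so that there are $L'\sim\kappa\sqrt{n\log n}$ groups in all. The original $(R,O)$ is a function of the refined survey, and $\Down$ is unchanged.

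In the refined survey $\mu_{\min}\ge c/\kappa^2$. Adding one to $X_{1b}$ changes the law of the table by $O(\kappa)$ in total variation. So, for every $b$, the law of $(U,V+e_b)$ is within $O(\kappa)$ of the law of $(U-e_1,V)$. Thus $\Lambda^g_a(h,\cdot)$ is within $O(\kappa)\nu_a(h)$ of $\nu_a(h)$ times a law that does not depend on $a$. This gives $\Dx\le\Down+C\kappa+o(1)$. Apply Theorem~\ref{thm:observed} with $\kappa$ small.

(ii) Fix a large $\kappa$, and merge the groups as evenly as possible into $L'\sim\kappa\sqrt{n\log n}$ groups. The merged counts are a function of $R$, and the balance constant is at most $2\beta$. All table means are now of order $\kappa^{-2}$, so \eqref{eq:Iminus} gives $\I^-\ge c\log\kappa$. Keeping only the marks $(h,0,e_b)$ gives $\Dx\ge e^{-C/\kappa^2}\Dfull-o(1)$. Theorem~\ref{thm:hidden}(ii) applies when $\kappa$ is large.

For the converse, reveal $(A,O)$. This is the setting of \cite{AS}, except that $O$ changes the prior odds of each label by a bounded factor. The argument of Appendix~\ref{app:obs-lower} applies with individual pairs of nodes in place of blocks. The mark of an edge is the community of its other end, and $Z_i$ is the number of neighbours of $i$ in $\mathcal U$. It gives impossibility when $\limsup\Dfull<1$.
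\end{proof}

\end{document}
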